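# DISCRIMINATORY ANALYSIS

Claude

*Autonomous unpublished manuscript*

## NONPARAMETRIC DISCRIMINATION: THE VALUE OF KNOWING ONE POPULATION

## 1. Introduction

An observation $Z$ comes from one of two distributions $F$ and $G$, and we must say which. When the densities $f$ and $g$ are known, we use the likelihood ratio procedure $L(c)$, which decides for $F$ when $f(Z)>cg(Z)$. Suppose we know only that $f$ lies in a class $\mathfrak F$ and $g$ in a class $\mathfrak G$, every such pair being possible. There are then three problems:

(i) $G$ is disclosed, and we have a sample $X_1,\dots,X_m$ from $F$;

(ii) $F$ is disclosed, and we have a sample $Y_1,\dots,Y_n$ from $G$;

(iii) neither is disclosed, and we have both samples.

Fix and Hodges [1] treated (iii). They judged a procedure by its probability of disagreeing with $L(c)$, and called it uniformly consistent when this probability tends to zero uniformly in $F$ and $G$. Their basic method estimates $f$ from the $X$'s and $g$ from the $Y$'s, so that the error has one part due to each unknown population.

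We ask whether this division of the error belongs to the problem or only to the method. Let $D_1(m)$, $D_2(n)$ and $D(m,n)$ be the minimax probabilities of disagreement in the three problems. One might expect $D$ to be of the order of $D_1+D_2$. We show that it need not be, and we find the exact loss in the exponent of convergence. Assuming, as in [1], that the event $f(Z)=cg(Z)$ has probability zero, we prove the following.

(a) If the densities are uniformly integrable, then $D_1\to0$ and $D_2\to0$ together imply $D\to0$ (Theorem 2).

(b) Suppose the densities are bounded above, and $f+g$ is bounded away from zero, uniformly over the classes. If $D_1=O(m^{-\alpha})$ and $D_2=O(n^{-\beta})$, then $D=O((m^{-\alpha}+n^{-\beta})^\gamma)$ for every $\gamma<\frac12$ (Corollary 5).

(c) The exponent $\frac12$ cannot be raised. For $c=1$ and every $\alpha>0$, there are classes of densities on $[0,1]$, with values between $\frac13$ and $2$, for which $D_1(n)+D_2(n)\le n^{-\alpha+o(1)}$ and $D(n,n)\ge n^{-\alpha/2-o(1)}$ (Theorem 6).

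(d) Without uniform integrability, $D_1$ and $D_2$ may decrease exponentially while $D$ remains that of a coin toss (Theorem 8). Statement (a) also fails, even for bounded densities, if disagreement is replaced by excess probability of error (Theorem 9).

The positive results assume no smoothness, no bound on the complexity of the classes, and no uniform condition on how often $f$ comes close to $cg$. They do not require $m$ and $n$ to grow at the same speed. They are existence theorems and do not supply practical rules.

Since [1], Stone [2] has proved consistency for all distributions, and Devroye [3] has shown that it cannot be uniform over all of them. Minimax rates are known for classes described by smoothness or entropy conditions [4, 5, 6]. Problem (i) is the detection of a density level set relative to a known distribution [7]. A different piece of side information, the marginal distribution of $Z$, is known to affect both learnability [8] and rates [9]. We know of no earlier comparison of (iii) with (i) and (ii) for arbitrary classes. The nearest analogue is the comparison of simultaneous with one-way communication [10], where an equivalence is known for independent inputs [11]. Our difficulty comes from prior distributions under which $F$ and $G$ are dependent.

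Three devices are borrowed. Conditioning on observations to make further observations nearly independent is used in [12, 13]. Applying Fano's inequality along a sequence of adaptively decoded bits follows Nayak [14]. Theorem 8 uses Shamir's polynomial secret sharing [15].

Section 2 gives the definitions, Sections 3 and 4 prove (a) and (b), and Section 5 contains the examples.

## 2. Uniform consistency with one population known

Let $\mathfrak F$ and $\mathfrak G$ be classes of densities with respect to a probability measure $\mu$ on a Euclidean space, and fix $c>0$. Write $P_1$ and $P_2$ for probabilities when $Z$ comes from $F$ and from $G$. Throughout we postulate that
$$P_i\{f(Z)=cg(Z)\}=0\qquad(i=1,2)$$
for every pair in $\mathfrak F\times\mathfrak G$.

Procedures may be randomized. The *disagreement* of a procedure $\Delta$ is
$$d(\Delta;F,G)=\tfrac12\sum_{i=1}^2P_i\{\Delta\ne L(c)\}=\int P\{\Delta\ne L(c)\text{ at }z\}\,\frac{f(z)+g(z)}2\,d\mu(z).$$

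**Definition 1.** $D(m,n)=\inf_\Delta\sup_{F,G}d(\Delta;F,G)$, where $\Delta$ uses $Z$ and both samples.

**Definition 2.** $D_1(m)=\sup_G\inf_\Delta\sup_F d(\Delta;F,G)$, where $\Delta$ uses $Z$ and the $X$'s. Likewise $D_2(n)=\sup_F\inf_\Delta\sup_G d(\Delta;F,G)$, where $\Delta$ uses $Z$ and the $Y$'s.

Uniformly consistent procedures in the sense of [1] exist exactly when $D\to0$. All three quantities are nonincreasing in the sample sizes. Since a known population can be sampled artificially,
$$\max\{D_1(m),D_2(n)\}\le D(m,n).\tag{1}$$

We shall bound $D$ by means of prior distributions. The procedures form a convex, weak\*-compact subset of $L^\infty(\mu^{m+n+1})$, on which each $d(\cdot\,;F,G)$ is affine and continuous. The same holds in problems (i) and (ii), so all the infima above are attained. By the minimax theorem for finitely many pairs, followed by compactness, *$D(m,n)\le r$ as soon as every finitely supported prior admits a procedure with average disagreement at most $r$.*

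In Sections 3 and 4, therefore, $\omega=(F,G)$ is a random pair with finitely many values. For almost every $z$, no positive value of $f(z)$ is then a value of $cg(z)$. The observations are divided into *batches* $W_1,W_2,\dots$, independent given $\omega$, each consisting of $m$ $X$'s and $n$ $Y$'s.

A *question* is a quadruple $q=(F',G',z_1,z_2)$, with $(F',G')$ in $\mathfrak F\times\mathfrak G$. Its *answer* is the pair of bits
$$A=\big(1\{f(z_1)>cg'(z_1)\},\ 1\{f'(z_2)>cg(z_2)\}\big).$$
Given a batch, we can guess the first bit with the minimax procedure for known $G'$, and the second with that for known $F'$. This is our only use of problems (i) and (ii).

Entropy $H$ and mutual information $I$ are in natural units, and $h(p)=-p\log p-(1-p)\log(1-p)$. If each bit of $A$ can be guessed from certain data with error probability at most $\varepsilon\le\frac12$, then Fano's inequality bounds the entropy of $A$ given those data by $2h(\varepsilon)$.

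## 3. Consistency when neither population is known

Our first lemma concerns two dependent random variables. If it is uncertain which is the larger, then one of them is also hard to compare with a known, independent copy of the other.

**Lemma 1.** *Let $u,v\ge0$ take finitely many values, no positive value of $u$ being a value of $v$. For $B>0$ put*
$$\sigma=\min\{E[u\wedge B;\,u>v],\ E[v\wedge B;\,v>u]\}.$$
*Then*
$$\frac{\sigma^2}{8B}\le\sum_y yP(v=y)\,h(P(u>y))+\sum_x xP(u=x)\,h(P(v>x)).$$

**Proof.** Assume $\sigma>0$. The measures
$$\nu_+(C)=E[u\wedge B;\,u>v,\,u\in C],\qquad \nu_-(C)=E[v\wedge B;\,v>u,\,v\in C]$$
are carried by $(0,\infty)$ and have mass at least $\sigma$. Choose medians $x_*$ of $\nu_+$ and $y_*$ of $\nu_-$ that are atoms. They are distinct, and by symmetry we may suppose $x_*>y_*$. For each atom $y\le y_*$ of $\nu_-$,
$$P(u>y)\ge\frac{\sigma}{2B},\qquad P(u<y)\ge\frac{\nu_-(0,y]}B,\qquad yP(v=y)\ge\nu_-\{y\}.$$
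Since $h(p)\ge\min(p,1-p)$ and $\nu_-(0,y_*]\ge\sigma/2$, the first sum is at least
$$\frac1B\sum_{y\le y_*}\nu_-\{y\}\min\{\sigma/2,\ \nu_-(0,y]\}\ge\frac1B\int_0^{\sigma/2}s\,ds=\frac{\sigma^2}{8B}.\qquad\blacksquare$$

Let $\tau(M)$ be the supremum of $\int_{\{p>M\}}p\,d\mu$ over $p\in\mathfrak F\cup\mathfrak G$. The classes are *uniformly integrable* if $\tau(M)\to0$ as $M\to\infty$.

**Theorem 2.** *Let the classes be uniformly integrable. Then $D(m,n)\to0$ as $\min(m,n)\to\infty$ if and only if $D_1(m)\to0$ and $D_2(n)\to0$.*

**Proof.** Necessity is (1). For sufficiency, the idea is that after enough batches have been seen, two further batches are nearly independent. Each of them predicts the answer to a random question. This is possible only if the answer was already nearly certain.

Take batches with $n=m$, and fix $B,M\ge1$ and a positive integer $J$. Suppose that
$$\varepsilon=2\max\{D_1(m),D_2(m)\}+m\tau(M)\le\tfrac12 .$$
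Let $\mathcal A_j$ be generated by the first $j$ batches. Let $\widetilde W$ be an additional batch, used only in the proof, in which each observation is replaced by a symbol $*$ if its own density there exceeds $M$. Given $\omega$, each entry of $\widetilde W$ has density at most $2M$ with respect to $(\mu+\delta_*)/2$. Hence
$$\sum_{j=0}^{J-1}I(\widetilde W;W_{j+1}\mid\mathcal A_j)=I(\widetilde W;\mathcal A_J)\le I(\widetilde W;\omega)\le2m\log(2M).$$
Choose the $j$ for which the term on the left is smallest.

Using independent randomization, draw $(F',G')$ from the law of $\omega$ given $\mathcal A_j$, and then draw $z_1$ from $G'$ and $z_2$ from $F'$. Call this question $q$ and its answer $A$. Each bit of $A$ can be guessed with error probability at most $\varepsilon$ from $(q,W_{j+1})$, and also from $(q,\widetilde W)$. For any random variables $V,W$,
$$H(A)\le I(V;W)+H(A\mid V)+H(A\mid W).$$
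Given $\mathcal A_j$, the question is independent of $(\omega,\widetilde W,W_{j+1})$. The conditional form of the inequality therefore gives
$$H(A\mid\mathcal A_j,q)\le\frac{2m\log(2M)}J+4h(\varepsilon).\tag{2}$$

Apply Lemma 1 to $u=f(z)$, $v=cg(z)$, conditionally on $\mathcal A_j$. After integration over $z$ and the data, the two sums become $c$ times the conditional entropy of the first bit of $A$, and the conditional entropy of the second. Thus
$$E\int\sigma(z)^2\,d\mu\le8B(1+c)\,H(A\mid\mathcal A_j,q).$$
Decide for $F$ at $z$ if the minimum defining $\sigma(z)$ is attained by its second member, and for $G$ otherwise. With $c_1=(1+1/c)/2$,
$$\frac{f+g}2\le c_1\big[\max(u,v)\wedge B+u1\{u>B\}+v1\{v>B\}\big].$$
By (2) and the Schwarz inequality, the average disagreement is at most
$$c_1\left[\sqrt{8B(1+c)\Big(\frac{2m\log(2M)}J+4h(\varepsilon)\Big)}+\tau(B)+c\,\tau(B/c)\right].$$
This does not depend on the prior, so it bounds $D(Jm,Jm)$. It can be made arbitrarily small by choosing $B$, $m$, $M$ and $J$ large, in that order. $\blacksquare$

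**Remark.** The theorem covers any classes of Lebesgue densities with a common integrable majorant. Take $\mu$ proportional to the majorant.

## 4. The rate of convergence

The preceding proof uses more than $m^2$ observations to do the work of $m$, which is too wasteful to give the right exponent. We now use a fixed number of batches. In this section we assume that, for some $B\ge2$ and every pair,
$$f\le B,\qquad g\le B,\qquad \frac{f+g}2\ge\frac1B.\tag{3}$$
This is the strong density assumption of [6], on a common support.

It helps to ask for more than a decision. We ask also for a number lying between $f(z)$ and $cg(z)$. For random variables $u,v$ with finitely many values, define the *separation error* $S=\min(S_+,S_-)$, where
$$S_+=\min_t\,[P(u<t)+P(v>t)],\qquad S_-=\min_t\,[P(v<t)+P(u>t)].$$
Then $S\le1$, $P(u<v)\le S_+$ and $P(v<u)\le S_-$. Being a minimum of linear functions, $S$ is concave in the law of $(u,v)$.

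The next lemma says that if knowledge of a variable $V$ greatly reduces $S$, then random comparisons carry information about $V$.

**Lemma 3.** *Let $u,v,V$ take finitely many values, no value of $u$ being a value of $v$. Let $S_V$ be the separation error given $V$, and put*
$$\iota=\sum_yP(v=y)\,I(1\{u<y\};V)+\sum_xP(u=x)\,I(1\{v>x\};V).$$
*Then $S\le8\,ES_V+49\sqrt\iota$.*

**Proof.** Put $\delta=2ES_V$ and take any $\gamma>\sqrt\iota$. We show that $S\le4\delta+49\gamma$. We may assume $\delta\le\frac12$ and $\gamma\le\frac1{16}$.

With probability at least $\frac12$ we have $S_V\le\delta$. After interchanging $u$ and $v$ if necessary, there is thus an event determined by $V$, of probability at least $\frac14$, on which some $t_V$ satisfies
$$P(u<t_V\mid V)+P(v>t_V\mid V)\le\delta.$$
Let $t$ be a median of $t_V$ on this event. Let $E_1$ and $E_2$ be the parts of the event where $t_V\ge t$ and where $t_V\le t$. Each has probability at least $\frac18$, and
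$$P(u<t\mid E_1)\le\delta,\qquad P(v>t\mid E_2)\le\delta .$$
In particular $P(u\ge t)\ge\gamma$ and $P(v\le t)\ge\gamma$.

Relative entropy dominates squared Hellinger distance. So for any event $C$ and $k=1,2$ we have $I(1_C;V)\ge\frac18\big(\sqrt{P(C)}-\sqrt{P(C\mid E_k)}\big)^2$, whence
$$P(C)\le2P(C\mid E_k)+16\,I(1_C;V).\tag{4}$$

Let $x_0$ be the least number with $P(t\le u\le x_0)\ge\gamma$. Some value $x$ of $u$ in $[t,x_0]$ has $I(1\{v>x\};V)\le\iota/\gamma\le\gamma$. By (4) with $E_2$,
$$P(v>x_0)\le P(v>x)\le2\delta+16\gamma .$$
Since $P(t\le u<x_0)<\gamma$, we also have $P(u<x_0\mid E_1)\le\delta+8\gamma$.

Next let $y_0$ be the greatest number with $P(y_0\le v\le x_0)\ge\gamma$. Some value $y$ of $v$ in $[y_0,x_0]$ has $I(1\{u<y\};V)\le\gamma$. By (4) with $E_1$,
$$P(u<y_0)\le P(u<y)\le2\delta+32\gamma .$$
Finally $P(v>y_0)\le\gamma+P(v>x_0)\le2\delta+17\gamma$. Adding, we obtain $S_+\le4\delta+49\gamma$. $\blacksquare$

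**Theorem 4.** *Assume (3). Let $m,n\ge1$, and let $D_1(m)$ and $D_2(n)$ be at most $\varepsilon$, where $0<\varepsilon\le1/(2B)$. Put $\eta=2h(B\varepsilon)$ and $\kappa=(m+n)\log B$. Then for every positive integer $J$,*
$$D(Jm,Jn)\le120\,B\,8^J\sqrt\eta\,\Big(\frac\kappa\eta\Big)^{1/(2J+2)}.$$

**Proof.** The idea is to imagine an informant who answers questions truthfully. A string of answers of moderate length makes the separation error small. One batch removes most of the entropy of this string. By Lemma 3, the string can then be exchanged for a much shorter one, and the next batch removes most of the entropy of that. After $J$ batches the informant is no longer needed.

For a $\sigma$-field $\mathcal A$, compute the separation error of $(f(z),cg(z))$ given $\mathcal A$. Let $S[\mathcal A]$ be its expectation, integrated over $z$ with respect to $\mu$. By concavity $S[\mathcal A]$ does not increase when $\mathcal A$ is enlarged, and it vanishes when $\mathcal A$ determines $\omega$. If $\mathcal A$ is generated by the samples and independent randomization, then deciding for $F$ where $S_+\le S_-$ gives average disagreement at most $B\,S[\mathcal A]$. By (3), ties at zero do not occur, so Lemma 3 applies for almost every $z$.

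*The questioning.* Let $\mathcal A_j$ be generated by the first $j$ batches and independent randomization. Let $V_j$ be a variable with finitely many values, determined by $\omega$ and $\mathcal A_j$. Take a fresh sequence $U=(U_1,U_2,\dots)$ of independent uniform variables. Define answers $A_1,A_2,\dots$ recursively as follows. Put
$$\mathcal P_i=\mathcal A_j\vee\sigma(U,A_1,\dots,A_i),$$
and let $\rho_i$ be the law of $\omega$ given $\mathcal P_i$. Use $U_{i+1}$ to draw $(F',G')$ from $\rho_i$ and, independently, $z_1=z_2$ from $\mu$. This is the question $q_{i+1}$, and $A_{i+1}$ is its answer.

The question $q_{i+1}$ is $\mathcal P_i$-measurable. The law $\rho_i$ is just $\rho_0$ conditioned on giving the answers $A_1,\dots,A_i$ to $q_1,\dots,q_i$, so it does not involve $U_{i+1}$.

Apply Lemma 3 under $\rho_i$, with $V=V_j$. Averaged over $z$ and the conditioning, each of the two sums in $\iota$ is the conditional information between $V_j$ and one bit of $A_{i+1}$. Jensen's inequality and $49\sqrt2<70$ give
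$$S[\mathcal P_i]\le8\,S[\mathcal A_j\vee V_j]+70\sqrt{I(A_{i+1};V_j\mid\mathcal P_i)}.\tag{5}$$

Given $\omega$ and $(F',G')$, the point $z_1=z_2$ has law $\mu$ and $W_{j+1}$ is an independent batch. By the last inequality of (3), each bit of $A_{i+1}$ can be guessed from $q_{i+1}$ and $W_{j+1}$ with error probability at most $B\varepsilon$. Hence
$$H(A_{i+1}\mid\mathcal P_i,W_{j+1})\le\eta.\tag{6}$$

*The iteration.* Note that $\kappa\ge2\log2\ge\eta$. Define
$$\theta=\eta(\kappa/\eta)^{1/(J+1)}\ge\eta,\qquad K_j=\kappa(\eta/\theta)^j,$$
$$s_0=0,\qquad s_{j+1}=8s_j+100\sqrt\theta .$$
Start with $\mathcal A_0$ trivial and $V_0=\omega$. We construct $\mathcal A_j$ and $V_j$ for $j\le J$ so that
$$S[\mathcal A_j\vee V_j]\le s_j,\qquad\text{and}\qquad H(V_j\mid\mathcal A_j)\le K_j\ \text{ if }j\ge1.$$

Given $\mathcal A_j$ and $V_j$, ask $T=\lceil K_j/\theta\rceil$ questions. We claim that
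$$\sum_{i=0}^{T-1}I(A_{i+1};V_j\mid\mathcal P_i)\le K_j+T\eta.\tag{7}$$
The sum equals $I(A_1,\dots,A_T;V_j\mid\mathcal P_0)$. For $j\ge1$ this is at most $H(V_j\mid\mathcal A_j)\le K_j$. For $j=0$ it is at most
$$H(A_1,\dots,A_T\mid U)\le I(\omega;W_1)+H(A_1,\dots,A_T\mid U,W_1)\le\kappa+T\eta .$$
Here we used (6), and the fact that $W_1$ has conditional density at most $B^{m+n}$.

By (7), some nonrandom $i\le T-1$ has $I(A_{i+1};V_j\mid\mathcal P_i)\le2\theta$. For this $i$, (5) gives $S[\mathcal P_i]\le s_{j+1}$. If $j<J$, put
$$V_{j+1}=(A_1,\dots,A_i),\qquad\mathcal A_{j+1}=\mathcal A_j\vee\sigma(U,W_{j+1}).$$
Then $S[\mathcal A_{j+1}\vee V_{j+1}]\le s_{j+1}$. By (6), $H(V_{j+1}\mid\mathcal A_{j+1})\le i\eta\le K_j\eta/\theta=K_{j+1}$. This completes the inductive step.

At $j=J$ we have $K_J=\theta$, so that $T=1$ and $i=0$. Now $\mathcal P_0$ contains no answers, and is generated by $J$ batches and randomization alone. Since $S[\mathcal P_0]\le s_{J+1}\le120\cdot8^J\sqrt\theta$, the theorem follows. $\blacksquare$

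**Corollary 5.** *Assume (3), and let $D_1(m)=O(m^{-\alpha})$ and $D_2(n)=O(n^{-\beta})$ with $\alpha,\beta>0$. Then for every $\gamma<\frac12$,*
$$D(m,n)=O\big((m^{-\alpha}+n^{-\beta})^\gamma\big).$$

**Proof.** Put $\delta=m^{-\alpha}+n^{-\beta}$, which we may suppose small, and $r=\max(1/\alpha,1/\beta)$. Fix $J$. The samples contain $J$ batches of sizes $\lfloor\delta^{-1/\alpha}/J\rfloor$ and $\lfloor\delta^{-1/\beta}/J\rfloor$. For these, $\eta=O(\delta\log(1/\delta))$ and $\kappa=O(\delta^{-r})$. Theorem 4 gives
$$D(m,n)=O\big(\delta^{(J-r)/(2J+2)}\sqrt{\log(1/\delta)}\big).$$
Take $J$ large. $\blacksquare$

## 5. Limits to improvement

In all the examples $c=1$ and $\mu$ is Lebesgue measure on $[0,1]$. Every density has at most countably many discontinuities, so the procedures of [1] are consistent for each fixed pair. By *independent signs* on an interval we mean step functions with values $\pm1$ that are independent and have mean zero under the uniform distribution there.

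We show first that the square root cannot be avoided. The construction gives each population a hidden set of relative measure $\sigma$, and the decision of $L(1)$ changes only where the two sets meet. If the sets are unrelated, they meet in measure $\sigma^2$, which may be neglected. If they coincide, disclosure of either population discloses both sets. Without disclosure, a set of measure $\sigma$ has to be found.

**Theorem 6.** *For every $\alpha>0$ there are classes with $\frac13\le f,g\le2$ and $|f-g|\ge\frac13$ for every pair, and constants $C,C'>0$, such that for all $n\ge2$*
$$D_1(n)+D_2(n)\le C\,n^{-\alpha}(\log n)^{5\alpha},\qquad D(n,n)\ge C'n^{-\alpha/2}(\log n)^{-2}.$$

**Proof.** For $k\ge1$ put
$$w_k=\frac1{2k(k+1)},\qquad\sigma_k=\tfrac14\,2^{-\alpha k/2},\qquad M_k=2\cdot4^{2^k},$$
and let $\rho=\sum_k w_k\sigma_k\le\frac18$. Divide $[0,\frac12)$ into intervals $C_k$, and $[\frac12,1)$ into intervals $E_k$, of lengths $w_k$.

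In $C_k$ choose sets $S_{k,1},\dots,S_{k,M_k}$, finite unions of intervals, that are independent and have probability $\sigma_k$ under the uniform distribution on $C_k$. On $E_k$ choose independent signs $r_{k,1},\dots,r_{k,M_k}$, extended by zero elsewhere. For sequences $s,t$ with $s_k,t_k\in\{1,\dots,M_k\}$, define
$$3f_s=\begin{cases}1+2\cdot1_{S_{k,s_k}}&\text{on }C_k,\\ 5-4\rho+\frac12r_{k,s_k}&\text{on }E_k,\end{cases}\qquad 3g_t=\begin{cases}4-2\cdot1_{S_{k,t_k}}&\text{on }C_k,\\ 2+4\rho+\frac12r_{k,t_k}&\text{on }E_k.\end{cases}$$
These are densities satisfying the stated inequalities. The procedure $L(1)$ decides for $F$ on all the $E_k$, and within $C_k$ exactly on $S_{k,s_k}\cap S_{k,t_k}$.

*One population known.* Suppose $t$ is known and $n$ $X$'s are observed. The other case is identical. The expectation of $r_{k,i}(X)$ is $w_k/6$ if $i=s_k$, and zero otherwise. Test whether $s_k=i$ by comparing the sample mean with $w_k/12$. By Hoeffding's inequality the test errs with probability at most $\exp(-nw_k^2/288)$.

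For large $n$ put
$$k_0=\lfloor\log_2(n/\log^5n)\rfloor,\qquad k_1=\lceil2\log_2n\rceil.$$
For $k\le k_0$ test every $i$. For $k_0<k\le k_1$ test only $i=t_k$. There are $\exp(O(n/\log^5n))$ tests, and in each of them $nw_k^2$ is at least a constant times $n/\log^4n$. So all are correct except with probability $o(n^{-\alpha})$.

On the $E_k$ decide for $F$. On $C_k$ with $k\le k_0$, follow $L(1)$ for the value of $s_k$ found. For $k_0<k\le k_1$, decide for $F$ on $S_{k,t_k}$ if the test finds $s_k=t_k$. Everywhere else decide for $G$. When the tests are correct, the disagreement is at most
$$2\sum_{k>k_0}w_k\sigma_k^2+2\sum_{k>k_1}w_k\sigma_k\le\sigma_{k_0+1}^2+\sigma_{k_1+1}\le\Big(\frac{\log^5n}n\Big)^\alpha+n^{-\alpha}.$$

*Neither known.* Let $k=\lceil\log_2n\rceil$. Take $s=t$, with $s_k$ uniformly distributed and the other coordinates fixed. Let $\pi_i$ be the posterior probability that $s_k=i$. The two samples have joint density at most $4^n$, so
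$$E\sum_i\pi_i^2\le E\max_i\pi_i\le4^n/M_k\le\tfrac12 .$$
At $z\in C_k$, the posterior probability that $L(1)$ decides for $F$ is $p(z)=\sum_i\pi_i1_{S_{k,i}}(z)$. Any decision there disagrees with posterior probability at least $p(1-p)$. By independence of the sets,
$$\int_{C_k}p(1-p)\,dz=w_k\sigma_k(1-\sigma_k)\Big(1-\sum_i\pi_i^2\Big).$$
Since $(f+g)/2\ge\frac13$, it follows that $D(n,n)\ge w_k\sigma_k/8$. $\blacksquare$

Theorem 4 has two further features, the enlargement of the samples and the factor involving $\kappa$. The next example shows that they cannot both be removed. With one population known it suffices to compare two integers. With neither known, every binary digit must be found.

**Theorem 7.** *For every integer $K\ge4$ there are finite classes satisfying (3) with $B=2$ such that*
$$D_1(m),\,D_2(m)\le e^{-m/(4K)}\ \text{ for all }m,\qquad D(N,N)\ge\tfrac1{20}\ \text{ for }N\le\tfrac12K\log K.$$

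**Proof.** Let $s,t$ range over $\{0,\dots,2^K-1\}$. On $C=[0,\frac12)$ take independent signs $\xi,r_0,\dots,r_{2^K-1}$, and for a small $\lambda>0$ put
$$f_s=1+2\lambda s\xi,\qquad g_t=1+\lambda(2t\xi+r_t).$$
Cut each remaining quarter of $[0,1]$ into $2K$ equal cells, labelled $(i,b)$ with $1\le i\le K$ and $b\in\{0,1\}$. On the third quarter let $g_t=1$, and let $f_s$ be $2$ or $0$ according as the $i$th binary digit of $s$ is or is not $b$. On the fourth quarter interchange the roles of $f_s$ and $g_t$.

There are no ties. On $C$, the sign of $f_s-g_t$ is that of $(s-t)\xi$ if $s\ne t$, and that of $-r_t$ if $s=t$. Each observation reveals a given digit of its parameter with probability $1/(4K)$.

Suppose $t$ is known. Estimate $s$ by filling in its unrevealed digits from $t$, and apply $L(1)$ to the estimate. If $s=t$ this is exact. Otherwise it is correct on $C$ whenever the leading digit in which $s$ and $t$ differ is revealed. Outside $C$, correctness at a given point depends on at most one digit. Thus $D_1(m)\le(1-1/(4K))^m$, and the same holds for $D_2$.

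Now let $s=t$ be uniformly distributed, and let $N\le\frac12K\log K$. Put $\lambda=0$ in the laws of the samples and of $Z$, keeping the decisions of $L(1)$ unchanged. If $\lambda$ was small enough, this alters the disagreement by at most $\frac1{80}$. The number $R$ of digits revealed by neither sample satisfies
$$ER=K\big(1-\tfrac1{4K}\big)^{2N}\ge Ke^{-N/K}\ge2 .$$
It is a sum of negatively correlated indicators, so Chebyshev's inequality gives $P(R=0)\le1/ER\le\frac12$.

When $R\ge1$, the possible values of $s$ fall into equally likely pairs. The two members of a pair require opposite decisions on half of $C$, so the conditional disagreement is at least $\frac18$. Hence $D(N,N)\ge\frac1{16}-\frac1{80}=\frac1{20}$. $\blacksquare$

**Remarks.** (1) Fix $J$ and $B$, and suppose $D_1(m),D_2(m)\le m^{-a}$, the classes being allowed to vary with $m$ subject to (3). If $a>1/J$, Theorem 4 forces $D(Jm,Jm)\to0$. If $a<1/(8J)$, Theorem 7 with $m=\lfloor K\log K/(2J)\rfloor$ shows that this can fail. The critical exponent is therefore of order $1/J$. We have not determined its constant.

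(2) Theorem 6 excludes every $\gamma>\frac12$ in Corollary 5. We do not know whether $\gamma=\frac12$ itself is allowed.

We turn to the hypotheses of Theorem 2.

**Theorem 8.** *There are classes of step densities, not uniformly integrable, such that for all $m,n\ge1$*
$$D_1(m)\le2^{-m},\qquad D_2(n)\le2^{-n},\qquad D(m,n)=\tfrac12 .$$

**Proof.** Take disjoint intervals $I_k$, $k\ge1$, and primes $q=q_k\ge16^k$. Cut $I_k$ into $q^2$ equal cells, labelled by pairs $(x,y)$ of residues modulo $q$. For each polynomial $Q$ of degree less than $k$ modulo $q$, let $f_Q$ be the uniform density on the cells $(x,Q(x))$. Put $g_Q=f_Q(1+2^{-k}r_Q)$, where the $r_Q$ are independent signs on each cell. The classes consist of these densities, for all $k$.

Suppose $G=G_{Q'}$ is known and $F=F_Q$. One observation reveals the interval carrying $F$. If it is not the interval carrying $G$, discrimination is exact.

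Otherwise choose a polynomial $\widehat Q$ that fits the cells of the $X$'s, taking $Q'$ if it fits. Decide for $F$ off the support of $G$. On that support follow $L(1)$ for the pair $(F_{\widehat Q},G)$. This is exact when $\widehat Q=Q$, and in particular when $Q=Q'$.

Distinct polynomials share fewer than $k$ cells. So if $Q\ne Q'$, then $P(\widehat Q=Q')\le k/q$. When $\widehat Q\neq Q'$ as well, disagreement is confined to fewer than $2k$ cells, each of probability at most $1/q$. Thus $d\le3k/q\le4^{-k}$, which suffices for $k\ge m/2$.

For $k<m/2$, note that $\widehat Q=Q$ once $k$ distinct abscissae have appeared. This fails with probability at most $q^k(k/q)^m\le(k/\sqrt q)^m\le4^{-m}$. Hence $D_1(m)\le2^{-m}$. The argument for $D_2$ is the same.

For the lower bound let $k\ge m+n+2$, and take the pair $(F_Q,G_Q)$ with $Q$ uniformly distributed. Drawing the $Y$'s and $Z$ from $F_Q$ instead alters probabilities by at most $(n+1)2^{-k}$. Given all $m+n+1$ points, $Q$ is then uniform on a set of at least $q$ polynomials, and this set depends only on the cells of the points. The average of $r_Q(Z)$ over the set has mean square at most $1/q$.

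Since $L(1)$ decides according to $r_Q(Z)$, the average disagreement of any procedure is at least
$$\tfrac12-\tfrac12q^{-1/2}-(n+1)2^{-k}.$$
Let $k\to\infty$. A coin toss attains $\frac12$. $\blacksquare$

Fix and Hodges chose to require agreement of decisions, whereas most later work measures the excess probability of error. For our question the choice is decisive. Define the *regret* of a procedure as the sum of its two probabilities of misclassification, less the same sum for $L(1)$.

**Theorem 9.** *There are classes of step densities, with values in $[\frac14,\frac74]$ and without ties, for which the minimax regret tends to zero in problems (i) and (ii), but is at least $\frac14$ in problem (iii) for all $m,n$.*

**Proof.** Let $r_1,r_2,\dots$ be the Rademacher functions, and put
$$f_s=1+\big(\tfrac12+4^{-s}\big)r_s,\qquad g_t=1+\big(\tfrac12+\tfrac12\,4^{-t}\big)r_t\qquad(s,t\ge1).$$
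The amplitudes are all distinct, so there are no ties.

Suppose $t$ is known, and fix $k$. The sample means of $r_1,\dots,r_k$ determine whether $s\le k$, and if so its value, with error probability tending to zero uniformly in $s$. If $s\le k$, use $L(1)$. If $s>k$, decide for $F$ where $r_t=-1$. This coincides with $L(1)$ when $t\le k$. When $t>k$, it differs from $L(1)$ only where $r_s=r_t$, and there $|f_s-g_t|\le4^{-k}$. The regret is therefore at most $4^{-k}+o(1)$, and $k$ is arbitrary. The case of known $s$ is symmetric.

In problem (iii), let $\varphi(x,y,z)$ be the probability that a procedure decides for $F$. The sum of its error probabilities is
$$1-\int\varphi(x,y,z)\prod_if_s(x_i)\prod_jg_t(y_j)\,\big(f_s(z)-g_t(z)\big)\,dx\,dy\,dz .$$
Take $t=s+1$ and let $s\to\infty$. The factor multiplying $\varphi$ is a combination, with bounded coefficients, of a fixed number of products of Rademacher functions. Each product contains $r_s(z)$ or $r_{s+1}(z)$, and so tends weakly to zero. The sum of the errors therefore tends to $1$. For $L(1)$ it is $1-\frac12\int|f_s-g_t|\le\frac34$. $\blacksquare$
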